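# The Worst-Case Loss of Berger–Tung Coding under Hamming Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courtade and Weissman proved that Berger–Tung coding is optimal for two encoders under logarithmic loss, and deduced that it is within $0.161$ of optimal for binary sources under Hamming distortion. We determine how badly it can perform under Hamming distortion when the finite alphabets may grow. At every common distortion level $D\in(0,1)$, the supremum over sources of the ratio of the Berger–Tung sum rate to the optimal sum rate is exactly $2$. At fixed rates, on alphabets of at most $N$ letters, the worst-case factor lost in the fraction of correctly reproduced symbols is $(1+o(1))\log N/\log\log N$. Both results hold for every fixed multi-letter extension of the scheme. For the single-letter scheme, we also give low-rate examples in which the rate pair must be scaled by $\Omega(N)$, and we show that no alphabet-independent version of the $0.161$ bound can have a constant below $1/15$.

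## 1 Introduction

In the two-encoder source coding problem, correlated memoryless sources are described separately to one decoder, which reproduces each source to within its own distortion level. The standard approach is the quantize-and-bin scheme of Berger and Tung [1, 2]. The following is known about its distance from optimality.

- It is optimal when one source is recovered losslessly [3], and for Gaussian sources under squared error [4].
- Courtade and Weissman [5, Theorem 6] showed that it is optimal for all finite sources under logarithmic loss. They deduced that, for binary sources, it comes within $0.161$ of any achievable pair of Hamming distortions at the same rates [5, Corollary 1].
- Chen, Sun and Xu [6] showed that it is optimal for each full-support source below a source-dependent distortion threshold, for a class of measures that includes Hamming distortion. They also proved sum-rate optimality for a range of doubly symmetric binary sources with equal Hamming distortions [7].
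- It is not optimal in general. Wagner, Kelly and Altuğ [8] improved on it using common components, and Shirani and Pradhan [9] did so using short quantizers for nearly common components.

The results in the last item establish a strict gap but do not determine its worst-case size. Large gains from linear and lattice codes are known when the decoder wants a *joint function* of the sources [10–13]. When it wants the sources themselves, one might hope that the approximate optimality found in [5] is a general phenomenon. We show that, in the multiplicative sense, it fails as badly as it can for Hamming distortion.

The idea is as follows. Each symbol of the first source has a long body and a short tag. At a few positions, known only to the second encoder, that encoder sees the body. At the other positions it sees the tag. To complete the few symbols, the decoder needs their tags from the first encoder. A Berger–Tung code can supply them only by delivering the useless tags too. If both encoders apply the same linear map, the useless tags cancel. Logarithmic loss gives full credit for a tag without its body, so it does not detect this waste.

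The cancellation technique is due to Körner and Marton [10], and it was combined with quantization in [11, 12]. Our contribution is to find sources on which it helps under separate Hamming constraints, and to prove that the resulting gains are the largest possible.

### 1.1 Our Contributions

All results concern finite alphabets and Hamming distortion.

- **Sum rate.** Coding the sources independently loses at most a factor of $2$. For every $D\in(0,1)$ and every $k$, the $k$-letter Berger–Tung scheme has no better worst-case guarantee at distortions $(D,D)$. No constant factor suffices for the rate pair (Theorem 3).
- **Accuracy.** On $N$-letter alphabets, the worst-case factor lost in the fraction of correct symbols is $(1+o(1))\log N/\log\log N$ whenever $k=N^{o(1)}$ (Theorem 4). In the extremal examples this fraction tends to zero.
- **Additive gap.** For the single-letter scheme on large alphabets, the gap that [5] bounds by $0.161$ in the binary case can be $1/15-o(1)$ or more (Corollary 1).
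- **Low rates.** The single-letter scheme can miss an achievable distortion even after both rates are multiplied by $N/3000$ (Theorem 5).

The first two results are sharp. Their upper bounds hold for all normalized distortion measures (defined below), so Hamming distortion is extremal in that class. The last two results are lower bounds only. The examples can be given full support, so the gains do not depend on an exact common component, and the threshold in [6] cannot be uniform over sources.

### 1.2 Organization

Section 2 gives definitions and two basic inequalities. Section 3 analyzes the main example, and Section 4 uses it to find the worst-case losses. Section 5 gives the low-rate example. Section 6 lists open questions, and the appendix treats full-support sources.

## 2 Problem Definition

Logarithms are to base $2$, and $h$ is the binary entropy function. Let $\{(Y_{1,j},Y_{2,j})\}_{j\ge1}$ be i.i.d. on a finite set $\mathcal Y_1\times\mathcal Y_2$. In a code of blocklength $n$, encoder $i$ sends a function $F_i$ of $Y_i^n$ that takes at most $2^{nR_i}$ values. The decoder forms $\hat Y_1^n,\hat Y_2^n$ from $(F_1,F_2)$. The vector $(R_1,R_2,D_1,D_2)$ is *strict-sense achievable* if some code satisfies

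$$\frac1n\sum_{j=1}^n\mathbb E\,d_i(Y_{i,j},\hat Y_{i,j})\le D_i,\qquad i=1,2.$$

The closure of the set of such vectors is the achievable region $\mathcal{RD}^\star$.

Unless stated otherwise, $d_i$ is Hamming distortion. We call $P_i=1-D_i$ the *accuracy*. The case $D_2=1$ is the *one-helper problem*. A distortion measure is *normalized* if its reproduction alphabet is finite, its values lie in $[0,1]$, and every source letter has a reproduction of distortion zero.

**Definition 1.** The $k$-letter Berger–Tung region $\mathcal{RD}^{(k)}$ is the set of $(R_1,R_2,D_1,D_2)$ for which there are finite random variables with law

$$p(q)\,p(y_1^k,y_2^k)\,p(u_1|y_1^k,q)\,p(u_2|y_2^k,q)$$

and functions $\hat Y_1^k,\hat Y_2^k$ of $(U_1,U_2,Q)$ such that

$$
\begin{aligned}
kR_1&\ge I(U_1;Y_1^k|U_2,Q),\\
kR_2&\ge I(U_2;Y_2^k|U_1,Q),\\
k(R_1+R_2)&\ge I(U_1,U_2;Y_1^k,Y_2^k|Q),\\
kD_i&\ge \textstyle\sum_{j=1}^k\mathbb E\,d_i(Y_{i,j},\hat Y_{i,j}),\qquad i=1,2.
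\end{aligned}
$$

We use the following standard facts [1, 2, 14]. The auxiliary alphabets can be bounded in terms of $k$ and the source alphabets. Each $\mathcal{RD}^{(k)}$ is closed and convex, and $\mathcal{RD}^{(1)}\subseteq\mathcal{RD}^{(k)}\subseteq\mathcal{RD}^\star$.

The variables in Definition 1 always satisfy

$$kR_1\ge I(U_1;Y_1^k|Y_2^k,Q)=I(U_1,U_2,Q;Y_1^k|Y_2^k)\ge\sum_{j=1}^kI(\hat Y_{1,j};Y_{1,j}|Y_{2,j}).\tag{1}$$

The first step uses $H(U_1|U_2,Q)\ge H(U_1|Y_2^k,Q)$. The second uses the form of the joint law, and the third uses memorylessness.

The next lemma converts information bounds into accuracy bounds. Its first part is the Donsker–Varadhan inequality.

**Lemma 1.** *Let $X,Z,W$ be finite random variables and put $I=I(X;Z|W)$. Given $W$, let $\tilde Z$ have the same conditional law as $Z$ and be independent of $X$. For every real function $f$,*

$$\mathbb Ef(X,Z)\le I+\log\mathbb E\,2^{f(X,\tilde Z)}.\tag{2}$$

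*If $g$ takes values in $[0,1]$ and $\mathbb Eg(X,\tilde Z)\le s_0$, then for every $t\ge0$,*

$$t\,\mathbb Eg(X,Z)\le I+\log\bigl(1+(2^t-1)s_0\bigr).\tag{3}$$

*If, given each value of $W$, the variable $X$ is uniform on a set of size $2^c>1$, then*

$$\Pr[Z=X]\le\min\Bigl\{\frac{I+1}{c},\ I+2^{1-c}\Bigr\}.\tag{4}$$

*Proof.* Let $\mu$ and $\nu$ be the laws of $(X,Z,W)$ and $(X,\tilde Z,W)$. By Jensen's inequality,

$$\mathbb E_\mu f-I=\mathbb E_\mu\log(2^f\nu/\mu)\le\log\mathbb E_\nu2^f.$$

For (3), take $f=tg$ and use $2^{tg}\le1+(2^t-1)g$. For (4), take $g=\mathbf 1\{Z=X\}$ and $s_0=2^{-c}$, with $t=c$ and with $t=1$. ∎

## 3 The Tagged Source

Fix integers $a,b\ge1$ and numbers $p,D>0$ with $w:=p+D\le1$. Let $A,B,C,T$ be independent, where $A$ and $C$ are uniform on $\mathbb F_2^a$ and $B$ is uniform on $\mathbb F_2^b$. The source $\mathsf S(a,b,p,D)$ is defined by the following table.

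| $T$ | probability | $Y_1$ | $Y_2$ |
|---|---|---|---|
| $0$ | $1-w$ | $\varnothing$ | $\varnothing$ |
| $1$ | $p$ | $(A,B)$ | $(A,?)$ |
| $2$ | $D$ | $(A,B)$ | $(C,B)$ |

We call the first component of a symbol its *body* and the second its *tag*. Encoder 2 can read $T$ from its observation, while encoder 1 cannot distinguish $T=1$ from $T=2$. The blank letter $\varnothing$ serves only to set the distortion level, and it is omitted when $w=1$.

### 3.1 Inner Bound

**Theorem 1.** *For $\mathsf S(a,b,p,D)$, the vector $(R_1,R_2,D,D)$ is achievable with*

$$R_1=pb,\qquad R_2=H(T)+p(a+b).\tag{5}$$

*Proof.* Fix $\delta>0$ and put $r=\lceil n(p+2\delta)b\rceil$. Draw independent uniform $r\times b$ binary matrices $M_1,\dots,M_n$. Write $\mathcal T_t=\{j:T_j=t\}$.

Encoder 1 sends $\sum_{j\in\mathcal T_1\cup\mathcal T_2}M_jB_j$.

With probability tending to one, $T^n$ lies in a fixed set of at most $2^{n(H(T)+\delta)}$ sequences, each with $|\mathcal T_1|\le n(p+\delta)$. In this case encoder 2 sends $T^n$, the bodies $(A_j)_{j\in\mathcal T_1}$, and $\sum_{j\in\mathcal T_2}M_jB_j$. Otherwise it reports failure.

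The decoder subtracts the two sums and obtains $\sum_{j\in\mathcal T_1}M_jB_j$. By a union bound over nonzero vectors, the matrix $[M_j]_{j\in\mathcal T_1}$ fails to be injective with probability at most $2^{b|\mathcal T_1|-r}\le2^{-n\delta b}$.

Hence, for some fixed choice of matrices, the decoder recovers both sources on $\mathcal T_0\cup\mathcal T_1$ with probability tending to one. Both distortions are at most $D+o(1)$. Letting $\delta\to0$ gives (5). ∎

### 3.2 An Outer Bound on the Berger–Tung Region

In the next theorem, $x$ and $y$ measure the correct reproductions of $Y_1$ in states $1$ and $2$. The number $J$ is the information that $U_1$ carries about the tags.

**Theorem 2.** *Suppose $(R_1,R_2,1-P_1,1-P_2)\in\mathcal{RD}^{(k)}$ for $\mathsf S(a,b,p,D)$. Then there are $x,y,z,J\ge0$ with*

$$P_1\le1-w+x+y,\qquad P_2\le1-w+z,$$

*such that*

$$R_1\ge bx+ay-1,\tag{6}$$

$$R_1\ge ty-2^{t-a+1}\quad\text{for every }t\ge0,\tag{7}$$

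$$R_1+R_2\ge J/k+\max\{0,\ a(y+z)-2\},\tag{8}$$

$$x\le p\,\min\Bigl\{\frac{J/w+1}{b},\ \frac Jw+2^{1-b}\Bigr\}.\tag{9}$$

*Proof.* Take variables as in Definition 1, with $U_i$ generated from $(Y_i^k,Q)$ using fresh randomness. Let $x,y,z$ be the respective averages over $j\le k$ of

$$\Pr[\hat Y_{1,j}=Y_{1,j},\,T_j=1],\quad \Pr[\hat Y_{1,j}=Y_{1,j},\,T_j=2],\quad \Pr[\hat Y_{2,j}=Y_{2,j},\,T_j\ne0].$$

The bounds on $P_1$ and $P_2$ are immediate. Put $S_j=\mathbf 1\{T_j\ne0\}$ and

$$J=I(U_1;B^k|A^k,S^k,Q).$$

Since $Y_1^k$ is a function of $(A^k,B^k,S^k)$, we have the Markov chain

$$(B^k,U_1)\leftrightarrow(A^k,S^k,Q)\leftrightarrow(C^k,T^k).\tag{10}$$

*Proof of (6) and (7).* The $j$th term on the right of (1) equals

$$p\,I(\hat Y_{1,j};Y_{1,j}|Y_{2,j},T_j=1)+D\,I(\hat Y_{1,j};Y_{1,j}|Y_{2,j},T_j=2).$$

Given $Y_{2,j}$, the symbol $Y_{1,j}$ is uniform on $2^b$ values in state $1$ and on $2^a$ values in state $2$. Apply the first bound in (4) to both terms and average over $j$ to obtain (6). For (7), drop the first term and apply (3) to the second with $s_0=2^{-a}$, using $\log(1+u)\le2u$.

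*Proof of (8).* With $U=(U_1,U_2)$,

$$k(R_1+R_2)\ge I(U;A^k,B^k,C^k,T^k|Q)\tag{11}$$

$$\ge I(U;A^k,C^k|T^k,Q)+I(U_1;B^k|A^k,C^k,T^k,Q)\tag{12}$$

$$\ge\sum_{j=1}^k\bigl[I(U;A_j|T^k,Q)+I(U;C_j|T^k,Q)\bigr]+J.\tag{13}$$

The steps are justified as follows.

- In (11), the listed variables determine the sources, and $U$ depends on them only through the sources.
- In (12), we use the chain rule and discard nonnegative terms.
- In (13), we use (10) and the independence of the $A_j$ and $C_j$ given $(T^k,Q)$.

Guess $A_j$ by the body of $\hat Y_{2,j}$ when $T_j=1$, and by the body of $\hat Y_{1,j}$ when $T_j=2$. Guess $C_j$ by the body of $\hat Y_{2,j}$. Where a guess is undefined, choose it arbitrarily. The sum of the two success probabilities, averaged over $j$, is at least $y+z$. By (4), the sum in (13) is at least $k(a(y+z)-2)$. It is also nonnegative, which proves (8).

*Proof of (9).* Fix $j$, and put

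$$W=(A^k,S^k,(B_i)_{i\ne j},Q),\qquad W'=(W,C^k,T^k).$$

On the event $T_j=1$, the variable $W'$ determines $Y_2^k$. On that event $U_2$ is therefore independent of $(B_j,U_1)$ given $W'$. Thus

$$
\begin{aligned}
I(U;B_j|W',T_j=1)&=I(U_1;B_j|W',T_j=1)\\
&=I(U_1;B_j|W,S_j=1)\\
&\le I(U_1;B_j|W)/w\ \le\ J/w.
\end{aligned}
$$

The second equality uses (10) and the fact that $(W,B_j,U_1)$ has the same law given $T_j=1$ as given $S_j=1$. The last inequality is the chain rule.

Given $W'$ and $T_j=1$, the tag $B_j$ is uniform. A correct reproduction of $Y_{1,j}$ includes a correct guess of $B_j$, so (4) gives (9). ∎

## 4 The Worst-Case Loss

### 4.1 The Sum Rate

Let $R^\star(D)$ and $R^{(k)}(D)$ be the least values of $R_1+R_2$ for which $(R_1,R_2,D,D)$ lies in $\mathcal{RD}^\star$ and $\mathcal{RD}^{(k)}$, respectively.

**Theorem 3.** *Fix $D\in(0,1)$ and $k\ge1$. Under Hamming distortion,*

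$$\sup\frac{R^{(k)}(D)}{R^\star(D)}=2,$$

*where the supremum is over all finite sources with $R^\star(D)>0$. Moreover, for every $K\ge1$, some finite source has an achievable vector $(R_1,R_2,D,D)$ with $(KR_1,KR_2,D,D)\notin\mathcal{RD}^{(k)}$.*

*Proof.* The upper bound is elementary. Let $\rho_i$ be the point-to-point rate distortion function of $Y_i$. Every code has $n(R_1+R_2)\ge I(Y_i^n;\hat Y_i^n)$, so $R^\star(D)\ge\rho_i(D)$ for both $i$. Using the two optimal point-to-point test channels in Definition 1 gives

$$R^{(k)}(D)\le\rho_1(D)+\rho_2(D)\le2R^\star(D).$$

This argument applies to all normalized distortion measures.

For the lower bounds, we may assume $K\ge2$. Let $m$ be a large integer, and take

$$p=m^{-2},\qquad b=m^3,\qquad a=m^4.$$

Theorem 1 achieves $(D,D)$ with $R_1=m$ and $R_2=m^2+O(m)$. Implied constants may depend on $D,k,K$.

Suppose $(R_1',R_2',D,D)\in\mathcal{RD}^{(k)}$ and $R_1'+R_2'\le K(R_1+R_2)$. Since $1-D=1-w+p$, Theorem 2 gives $x+y\ge p$ and $z\ge p$. By (8), $J=O(m^2)$. By (9), $x=O(p/m)$. Hence $ay\ge m^2-O(m)$ and $az\ge m^2$. Now (6) and (8) yield

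$$R_1'\ge m^2-O(m),\qquad R_1'+R_2'\ge2m^2-O(m).$$

For large $m$, the first inequality excludes $(R_1',R_2')=(KR_1,KR_2)$. By the upper bound, the second applies to a pair attaining $R^{(k)}(D)$. Since $R^\star(D)\le m^2+O(m)$, the ratio tends to $2$. ∎

### 4.2 The Accuracy

We now hold both rates fixed and compare the fractions of correct symbols.

**Definition 2.** Let $\Gamma_k(N)$ be the infimum of the $\Gamma\ge1$ such that, for every source with $|\mathcal Y_1|,|\mathcal Y_2|\le N$ and all $P_1,P_2\in[0,1]$,

$$(R_1,R_2,1-P_1,1-P_2)\in\mathcal{RD}^\star\ \Longrightarrow\ \Bigl(R_1,R_2,1-\frac{P_1}\Gamma,1-\frac{P_2}\Gamma\Bigr)\in\mathcal{RD}^{(k)}.$$

**Theorem 4.** *Put $\ell=\log\log N$. For all sufficiently large $N$ and every $k\ge1$,*

$$\frac{\log(N/k)-4\ell-3}{\ell+6}\ \le\ \Gamma_k(N)\ \le\ \frac{\log N}{\ell-2\log\ell-4}.$$

*In particular, if $k=N^{o(1)}$, then*

$$\Gamma_k(N)=(1+o(1))\frac{\log N}{\log\log N}.$$

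*The lower bound holds already for the one-helper problem. The upper bound holds for all normalized distortion measures.*

*Proof of the lower bound.* We may assume that the numerator on the left is positive, so $k\le N$. Use the tagged source with

$$b=\lceil\ell\rceil,\qquad a=\lfloor\log N\rfloor-b-1,\qquad p=\frac1{ka^3},\qquad D=1-p.$$

Then $w=1$, and both alphabets have at most $2^{a+b+1}\le N$ letters. Theorem 1 achieves accuracy $p$ with $R_1=pb$. Since $h(p)\le p\log(e/p)$, for large $N$ its rates satisfy

$$R_1+R_2\le p\bigl(\log(eka^3)+a+2b\bigr)\le3pa.$$

Apply Theorem 2 to any point of $\mathcal{RD}^{(k)}$ with these rates. By (8), $J\le3/a^2$. By (9),

$$x\le p\Bigl(\frac3{a^2}+\frac2{\log N}\Bigr)\le\frac{3p}a.$$

In (7), choose $t=a-\log(1/p)$. This satisfies

$$a\ge t\ge\log(N/k)-4\ell-3>0,$$

and (7) gives $ty\le p(b+2)$. The accuracy for the first source is therefore at most

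$$x+y\le\frac{p(b+5)}t\le\frac{p(\ell+6)}t.$$

No constraint on the second reproduction was used. ∎

**Remark 1.** The decoder in Theorem 1 knows which symbols it has recovered. The lower bounds of Theorems 3 and 4 therefore also hold for erasure distortion, where an erasure costs $1$ and an error costs $\infty$. Up to scaling, this is a measure for which the correction terms in the general outer bound of [5, Section 5] vanish.

### 4.3 A Matching Upper Bound

If an encoder spends many bits per correct symbol, it can do reasonably well by sending symbols uncoded. The next lemma shows that if it spends few, the other encoder can do reasonably well alone. The auxiliary variable is the classical one for coded side information [15, 16].

**Lemma 2.** *Suppose $(R_1,R_2,1-P_1,D_2)$ is strict-sense achievable for normalized distortion measures, with $P_1>0$. Then*

$$\Bigl(0,\ R_2,\ 1-\frac{P_1}e\,2^{-R_1/P_1},\ 1\Bigr)\in\mathcal{RD}^{(1)}.$$

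*Proof.* For the given code, put $V_j=(F_2,Y_1^{j-1})$. This is a function of $Y_{2,j}$ and of source pairs at other times, so $V_j\leftrightarrow Y_{2,j}\leftrightarrow Y_{1,j}$. By memorylessness,

$$\sum_jI(V_j;Y_{2,j})\le\sum_jI(F_2,Y_1^{j-1},Y_2^{j-1};Y_{1,j},Y_{2,j})=I(F_2;Y_1^n,Y_2^n)\le nR_2.$$

Also,

$$nR_1\ge I(F_1;Y_1^n|F_2)=\sum_jI(F_1;Y_{1,j}|V_j)\ge\sum_jI(\hat Y_{1,j};Y_{1,j}|V_j).$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of the sources. Taking $U_2=V_Q$ and $U_1$ constant gives a single-letter scheme for $(Y_{1,Q},Y_{2,Q})$ at rates $(0,R_2)$. Let $s_0$ be the best accuracy for $Y_{1,Q}$ among functions of $W=(V_Q,Q)$. Randomizing the function cannot improve on $s_0$.

Apply (3) with $X=Y_{1,Q}$, $Z=\hat Y_{1,Q}$ and $g=1-d_1$. This gives

$$tP_1\le R_1+2^ts_0\log e.$$

The choice $t=R_1/P_1+\log e$ yields $s_0\ge P_12^{-t}$, as claimed. ∎

*Proof of the upper bound in Theorem 4.* Since $\mathcal{RD}^{(1)}$ is closed and contained in $\mathcal{RD}^{(k)}$, it suffices to treat $k=1$ and a strict-sense achievable vector. Time-share among three schemes, each with rates at most $(R_1,R_2)$.

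- With weight $1/\ell$, use Lemma 2.
- With weight $1/\ell$, use Lemma 2 with the sources exchanged.
- With weight $1-2/\ell$, let encoder $i$ send a fraction $\min\{1,R_i/\log N\}$ of its symbols uncoded.

If some $P_i=0$, replace the corresponding use of Lemma 2 by silence.

Put $\lambda=\ell-2\log\ell-2$. If $R_i\le\lambda P_i$, Lemma 2 contributes to source $i$ an accuracy of at least

$$\frac{P_i2^{-\lambda}}{e\ell}=\frac{4\ell P_i}{e\log N}\ge\frac{\ell P_i}{\log N}.$$

If $R_i>\lambda P_i$, the uncoded scheme contributes at least

$$\Bigl(1-\frac2\ell\Bigr)\frac{\lambda P_i}{\log N}\ge\frac{(\lambda-2)P_i}{\log N}.$$

All other contributions are nonnegative. So each source has accuracy at least $(\lambda-2)P_i/\log N$. ∎

### 4.4 An Application: Additive Gaps

We next return to the additive form of approximation used in [5, Corollary 1].

**Corollary 1.** *Suppose that, for every finite source under Hamming distortion,*

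$$(R_1,R_2,D_1,D_2)\in\mathcal{RD}^\star\ \Longrightarrow\ (R_1,R_2,D_1+\gamma,D_2+\gamma)\in\mathcal{RD}^{(1)}.$$

*Then $\gamma\ge1/15$.*

*Proof.* For $\mathsf S(3m,m,\frac15,\frac45)$, Theorem 1 achieves both accuracies $1/5$ with $R_1=m/5$ and $R_1+R_2\le m+1$. Suppose a single-letter scheme has both accuracies at least $s$ at these rates. In Theorem 2 we then have $x+y\ge s$ and $z\ge s$.

Inequality (9) gives $J\ge5mx-1$. Inequalities (6) and (8) therefore imply

$$x+3y\le\frac15+\frac1m,\qquad 5x+3y+3z\le1+\frac4m.$$

Adding them gives $9s\le6/5+5/m$. Take $s=1/5-\gamma$ and let $m\to\infty$. ∎

## 5 A Larger Loss at Low Rates

If no distortion may be given up, the required increase in rates can be exponentially larger than the factor in Theorem 4.

**Theorem 5.** *Let $N\ge3000$ and $K=N/3000$. Under Hamming distortion, some source with alphabets of size at most $N$ has an achievable vector $(R_1,R_2,D_1,1)$, with $R_1,R_2>0$, such that*

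$$(KR_1,KR_2,D_1,1)\notin\mathcal{RD}^{(1)}.$$

Put $m=\lfloor(N-1)/2\rfloor$ and $\epsilon=2/(m+2)$. Let $A$ be uniform on $\{1,\dots,m\}$, let $B$ be a uniform sign, and let $T\in\{1,2\}$ have $\Pr[T=1]=p$, all independently.

- If $T=1$, set $Y_1=(A,B)$ and $Y_2=(1,A)$.
- If $T=2$, set $Y_2=(2,B)$. Using an independent coin, set $Y_1=*$ with probability $\epsilon$ and $Y_1=(A,B)$ otherwise.

The alphabets have $2m+1$ and $m+2$ letters. Given $Y_2$ in state $1$, two letters are tied. Given $Y_2$ in state $2$, the letter $*$ has probability $\epsilon$ and each other possible letter has probability $\epsilon/2$. The best accuracy from $Y_2$ alone is thus

$$P_0=p/2+(1-p)\epsilon.$$

Write $v=p+(1-p)\epsilon$, and take $p$ small enough that $v\le2/m$. Since $K\le m/1000$, we have $Kv\le1/500$.

### 5.1 Inner Bound

We break the ties with a weak hint, and cancel the other tags in a real sum modulo $2\pi$. This follows the modulo-lattice idea of [13], with a one-bit implementation in the spirit of random Fourier features [17].

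**Lemma 3.** *Let $L\ge1/v$ be an integer and put $\theta=(vL)^{-1/2}$. Accuracy $P_0+\frac p8\sin\theta$ for the first source is achievable at rates*

$$R_1=1/L=v\theta^2,\qquad R_2=h(p)+p\log m+1/L.$$

*Proof.* Let $\phi_j=B_j\mathbf 1\{Y_{1,j}\ne*\}$ and $\psi_j=B_j\mathbf 1\{T_j=2\}$. These are known to encoders 1 and 2, respectively. The differences $\Delta_j=\phi_j-\psi_j$ are i.i.d., with mean zero and variance $v$.

In each block of length $L$, draw a shared phase $\Phi$ uniformly from $\{0,\pi/2\}$. The encoders send conditionally independent random signs $G_1,G_2$ with respective means

$$\sin\Bigl(\theta\sum_j\phi_j+\Phi\Bigr),\qquad \cos\Bigl(\theta\sum_j\psi_j+\Phi\Bigr).$$

Given the sources, $G_1G_2$ has mean $\frac12\sin(\theta\sum_j\Delta_j)$. When $T_j=1$, we have $\Delta_j=B_j$. Using $\cos u\ge1-u^2/2$,

$$\mathbb E[B_jG_1G_2\,|\,T_j=1]=\frac{\sin\theta}2\,\mathbb E\cos\Bigl(\theta\sum_{i\ne j}\Delta_i\Bigr)\ge\frac{\sin\theta}2\Bigl(1-\frac{\theta^2vL}2\Bigr)=\frac{\sin\theta}4.$$

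Over many blocks, encoder 2 also describes the positions with $T_j=1$ and their values $A_j$. This takes rate $h(p)+p\log m$, with vanishing error probability.

The decoder outputs $(A_j,G_1G_2)$ at those positions and $*$ elsewhere. Its success probability is at least $\frac12+\frac18\sin\theta$ in state $1$, and is $\epsilon$ in state $2$. Finally, fix a realization of the auxiliary randomness that does at least as well as the average. ∎

### 5.2 An Outer Bound on the Berger–Tung Region

*Proof of Theorem 5.* Take $R_1,R_2$ from Lemma 3. Consider any single-letter scheme at rates $(KR_1,KR_2)$, with accuracy $P$ for the first source. Let $W_y^q$ be the law of $U_1$ given $Y_1=y$ and $Q=q$. Writing $\mathrm{TV}$ for total variation distance, define

$$\tau(q)=\frac1m\sum_{c=1}^m\mathrm{TV}\bigl(W^q_{(c,+1)},W^q_{(c,-1)}\bigr).$$

*Step 1: bounding $P$ in terms of $\tau$.* Given $T=1$ and $(A,Q)$, the variable $U_2$ is independent of $(B,U_1)$. The success probability in state $1$ is therefore at most $(1+\mathbb E\tau(Q))/2$.

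In state $2$, apply (2) with $W=Y_2$ and $f(y,\hat y)=\mathbf 1\{\hat y=y\}-\mathbf 1\{y=*\}$. For $\hat y=*$, the function $f$ vanishes. For any other $\hat y$, the conditional mean of $2^{f(Y_1,\hat y)}$ is at most $1+\epsilon/2-\epsilon/2=1$. The success probability in state $2$ is thus at most $\epsilon+I(\hat Y_1;Y_1|Y_2,T=2)$. Using (1), we obtain

$$P\le P_0+\frac p2\,\mathbb E\tau(Q)+KR_1.\tag{14}$$

*Step 2: a second-moment bound.* For a distribution $\mu$ on $\mathcal Y_1$, let $\nu=\sum_y\mu(y)W^q_y$. Let $I_q(\mu)$ be the mutual information across $W^q$ with input $\mu$. Pinsker's inequality and Cauchy–Schwarz give

$$\sum_y\mu(y)\,\mathrm{TV}(W_y^q,\nu)\le\sqrt{I_q(\mu)}.\tag{15}$$

Let $\mu_\pm$ be the law of $Y_1$ given $Y_2=(2,\pm1)$. It gives mass at least $1/(m+2)$ to $*$ and to each $(c,\pm1)$. By (15) and the triangle inequality,

$$\mathrm{TV}(W^q_{(c,\pm1)},W^q_*)\le(m+2)\sqrt{I_q(\mu_\pm)}.$$

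Hence $\tau(q)^2\le2(m+2)^2\bigl(I_q(\mu_+)+I_q(\mu_-)\bigr)$. Averaging over $Q$ and using (1) with $p\le1/2$,

$$\mathbb E\tau(Q)^2\le4(m+2)^2I(U_1;Y_1|Y_2,Q,T=2)\le8(m+2)^2KR_1.\tag{16}$$

*Step 3: using the helper's low rate.* Now let $\mu$ be the posterior law of $Y_1$ given $(U_2,Q)$. Then

$$\mathbb EI_Q(\mu)=I(U_1;Y_1|U_2,Q)\le KR_1.$$

Let $\mathcal B$ be the event that $\mu(y)<1/(4m)$ for some $y\ne*$. Outside $\mathcal B$, inequality (15) gives

$$\tau(Q)\le\frac1m\sum_{y\ne*}\mathrm{TV}(W^Q_y,\nu)\le4\sqrt{I_Q(\mu)}.$$

Every $y\ne*$ has prior probability at least $1/(2m+4)\ge1/(3m)$. On $\mathcal B$, the posterior is therefore at total variation distance at least $1/(12m)$ from the prior. By Pinsker's inequality,

$$\Pr[\mathcal B]\le144m^2I(U_2;Y_1|Q)\le144m^2K(R_1+R_2).$$

With $m$ and $K$ fixed, choose $p>0$ so small that the last expression is at most $1/(8(m+2)^2)$ for all large $L$. Cauchy–Schwarz and (16) then give

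$$\mathbb E\tau(Q)\le4\sqrt{KR_1}+\sqrt{\Pr[\mathcal B]\,\mathbb E\tau(Q)^2}\le5\sqrt{KR_1}.$$

Substitute this in (14). Since $KR_1=Kv\theta^2\le\theta^2/500$,

$$P\le P_0+0.112\,p\theta+\theta^2/500.$$

Keep $p$ fixed and let $L\to\infty$, so that $\theta\to0$. For large $L$, this bound is less than the accuracy $P_0+\frac p8\sin\theta$ of Lemma 3. ∎

**Remark 2.** The rates and the accuracy difference in this example are very small. Theorem 5 concerns the cost of meeting a distortion constraint exactly, and so it is consistent with Theorem 4.

## 6 Concluding Remarks

Under logarithmic loss, Berger–Tung coding loses nothing for two encoders. Under Hamming distortion, its worst-case sum-rate ratio equals that of independent coding. Its worst-case accuracy ratio is asymptotically that of the elementary schemes in Section 4.3, which use no binning.

Two quantities remain undetermined. First, we have no upper bound to match Theorem 5, and it would be interesting to know whether scaling the rates by $O(N)$ always suffices. Second, we have not found the best alphabet-independent additive gap, which Corollary 1 shows is at least $1/15$. Our examples use large alphabets and do not settle the best constant for binary sources.

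## Appendix: Sources with Full Support

**Lemma 4.** *Fix the alphabets, $k$, and a source law $\mu$, with Hamming distortion. Let $(R_1,R_2,D_1,D_2)$ be achievable with $D_1,D_2>0$. Let $\mathcal K$ be a compact set disjoint from $\mathcal{RD}^{(k)}$, and let $\eta>0$. For every source law sufficiently close to $\mu$, the vector $(R_1+\eta,R_2+\eta,D_1,D_2)$ is achievable and $\mathcal K$ remains disjoint from $\mathcal{RD}^{(k)}$.*

*Proof.* Time-sharing with a small amount of uncoded transmission gives one code for $\mu$ with rates below $R_i+\eta$ and distortions strictly below $D_i$. The distortions of this fixed code are continuous in the source law. This proves the first claim.

Suppose the second claim fails along a sequence of laws tending to $\mu$. By the cardinality bounds, the test channels and time-sharing laws lie in a compact set, and there are finitely many reproduction maps. Pass to a subsequence along which all of these converge, together with the points of $\mathcal K$. The constraints in Definition 1 are continuous, so the limit is a point of $\mathcal K$ in $\mathcal{RD}^{(k)}$ for $\mu$. This is a contradiction. ∎

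Mixing each example with a small amount of the uniform distribution now shows that the Hamming-distortion lower bounds of Sections 4 and 5 hold for full-support sources, up to arbitrarily small changes in their constants.
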